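# A Minimal Oracle for Reinforcement Learning Exists, but Only If the Learner Can Be Rewound

Claude

*Autonomous unpublished manuscript*

## Abstract

Which offline problem captures the computational difficulty of reinforcement learning (RL)? Golowich, Moitra and Rohatgi asked whether some oracle is both necessary and sufficient for RL in block MDPs. Rohatgi and Foster found one for reward-free exploration. We settle the question for reward maximization, where the answer has two parts.

First, for every class of decoding functions, RL takes polynomial time if and only if two batch problems do: regression, and a problem that we call *offline novelty search*. The latter asks for a policy, computed from logged trajectories, that reaches rarely logged states. The reduction from this problem to RL saves and restores the state of the RL algorithm.

Second, such rewinding is unavoidable. There is a class for which no non-interactive problem of any kind is both necessary and sufficient under ordinary oracle reductions. Both results are unconditional.

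## 1 Introduction

An RL algorithm for a large state space usually alternates between collecting data and passing it to a subroutine. The theory treats the subroutine as an oracle, and assuming that the oracle is efficient is an assumption about the world. The best assumption would cost nothing: it would hold whenever efficient RL is possible at all. This paper determines whether there is such an oracle.

### 1.1 Background: oracles for block MDPs

In a *block MDP* [DKJ+19], the agent sees rich observations emitted by a small latent MDP. An unknown function from a known class $\Phi$ maps each observation to its latent state. Polynomially many episodes suffice to learn a near-optimal policy [JKA+17], so the difficulty is computational.

Golowich, Moitra and Rohatgi [GMR24] call an oracle *minimal* if RL reduces to it and it reduces to RL. They showed that regression over $\Phi$, which is necessary, is not sufficient, and they raised the following question.

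**Question 1.1.** Is there a minimal oracle for RL in block MDPs?

For *reward-free* RL, where the goal is to reach every state with nearly maximal probability, Rohatgi and Foster [RF25] proved that regression on pairs of observations is minimal, under a mild regularity condition. Their necessity proof uses this strong exploration guarantee. For *reward-directed* RL, where the goal is to maximize reward, no minimal oracle was known. From now on, RL means reward-directed RL.

### 1.2 Main result: a minimal oracle

Suppose we are given reward-free trajectories logged from some policy. Call a latent state *$\gamma$-rare* if that policy visits it with probability less than $\gamma$. In *offline novelty search*, we are promised that some policy reaches a $\gamma$-rare state with probability at least $\epsilon$. Using only the logs, we must find a policy that does so with probability at least $\alpha$. The running time may be polynomial in $1/\gamma$, but $\alpha$ must be an inverse polynomial that does not depend on $\gamma$.

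**Theorem 1.2** (Informal version of Theorem 4.5). *For every class $\Phi$, RL in $\Phi$-decodable block MDPs takes polynomial time if and only if regression and offline novelty search both do.*

The hard direction turns an arbitrary online learner into an offline one. The learner chooses its own actions, and a logged trajectory agrees with all of them with exponentially small probability. Our reduction avoids this cost by *rewinding*: it restores the learner to an earlier state and runs it again. Any algorithm whose code we hold can be used in this way.

### 1.3 Rewinding is unavoidable

The necessity proofs in [GMR24, RF25] use the learner in an ordinary way: they simulate an environment and let the learner run on it. Our second result shows that no proof of this kind can answer Question 1.1 positively, whatever oracle it proposes.

**Theorem 1.3** (Informal version of Theorem 7.1). *There is a class $\Phi$, accessed through an evaluation oracle, for which no non-interactive problem is both necessary and sufficient for RL under reductions that do not rewind.*

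The problem may take whole trajectories, arbitrary labels or programs as input, and it may have any success criterion. We require only that each call receives one string and returns one string. Some such requirement is needed, since otherwise RL is its own minimal oracle.

### 1.4 Discussion: what does exploration add to prediction?

Offline RL from well-covered data reduces to regression [CJ19, GMR24]. Theorem 1.2 identifies exactly what online RL needs in addition: the ability to improve coverage offline. Theorem 1.3 shows that reward-directed RL differs from reward-free RL, which has a minimal oracle under ordinary reductions. It also shows that an agent can fail to learn even when it may run a perfect RL solver on any simulator built from its own data.

The class in Theorem 1.3 is random, so that theorem is a statement about black-box reductions. We make no attempt to optimize the polynomials in either result.

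### Outline of the paper

Section 2 describes the ideas, and Section 3 discusses earlier work. Section 4 contains the definitions. Sections 5 and 6 prove the two directions of Theorem 1.2, and Section 7 proves Theorem 1.3.

## 2 Technical overview

### 2.1 Proof techniques I: passwords

We maintain a partition of the latent states into *lumps* that we can recognize. Regression refines the partition until the lumps behave like the states of a small MDP. If planning in that MDP reaches a rare state, we are done. Otherwise we use the online learner to split a lump.

To do so, we require a *password* with each action. A correct password gives the true transition. A wrong one first replaces the current state by a random state of the same lump. Rare states are rewarded, so the learner must reach them. We show that this forces it to enter $K$ correct passwords in a row, where $K$ is a constant so large that it cannot succeed by guessing.

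Until this happens, the interaction consists of true trajectory segments of length at most $K$. With rewinding, we can replay these from the logs at polynomial cost. The only information about the passwords is the difference between true and resampled transitions, so the learner must detect that difference. A hybrid argument converts the learner into a regression label whose mean varies within a lump.

### 2.2 Proof techniques II: a solver that reveals nothing

For Theorem 1.3, we construct an RL solver that is useless on recordings. It first explores without decoding any observation. It then privately *audits* each decoder against the collected data, and it uses a decoder only if that decoder fails the audit. If the true decoder passes, the policy found without decoding is already near-optimal.

In our hard MDP, the agent climbs through increasingly rare levels by matching its action to a hidden symbol. The audit checks that a potential, exponential in the level, has bounded drift under every action. The live environment fails this check. A recording passes, because its actions were fixed before the solver chose its own. So an agent that shows the solver only recordings learns nothing from it. Composing a sufficiency reduction with a necessity reduction produces exactly such an agent.

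## 3 Related work

**Oracles for block MDPs.** Oracle-efficient algorithms appear in [DJK+18, DKJ+19, MHKL20, MFR23]. The closest works are [GMR24] and [RF25], described above. Our hard MDP is a stationary variant of the counter MDP of [GMR24], and it has their *open-loop indistinguishability* property: all fixed action sequences induce the same state distributions.

**Replay and state abstraction.** Rejection sampling has been used to run online learners on logged data [LCLW11, MLBP16]. Replaying whole episodes in this way costs exponential time in the horizon. Our two conditions on lumps are approximate forms of bisimulation [GDG03] and of the Rogers–Pitman condition [RP81]. They are close to kinematic inseparability [MHKL20]. The term "novelty search" comes from evolutionary computation [LS11].

**Cryptographic techniques.** Hybrid arguments and rewinding are standard in cryptography [GM84, GMR89]. So is ruling out reductions by means of a random oracle [IR89] or an inefficient adversary that can be simulated [GW11]. The ingredients specific to this paper are the password construction and the drift audit.

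## 4 Preliminaries

### 4.1 Block MDPs and episodic RL

A *class* is a sequence $\Phi=(\Phi_n)$, where $\Phi_n=\{\phi_\kappa\}$ is a set of maps $\mathcal X\to\mathcal S$ indexed by keys $\kappa$. The quantities $\log|\mathcal X|$, $\log|\Phi_n|$ and $S=|\mathcal S|$ are at most $\mathrm{poly}(n)$. Algorithms may query $\mathsf{Eval}(\kappa,x)=\phi_\kappa(x)$, and circuits may contain $\mathsf{Eval}$ gates.

A *$\Phi$-decodable block MDP* has horizon $H$, a set of $A$ actions, an initial distribution on $\mathcal S$, and latent transitions $P_h(\cdot\mid s,a)$. At step $h$ the agent sees $x_h\sim O_h(\cdot\mid s_h)$, where $O_h(\cdot\mid s)$ is supported on $\phi^{-1}(s)$ for a fixed $\phi\in\Phi_n$. It plays $a_h$ and receives a reward $r_h\in\{0,1\}$ whose law depends only on $(h,s_h,a_h)$.

Policies may be randomized and history-dependent. We write $J(\pi)$ for the expected total reward of $\pi$, and $d_h^\pi$ for the law of $s_h$. "Polynomial" means polynomial in $n,H,A$ and the inverses of the accuracy and failure parameters.

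**Definition 4.1** (Solver). A *solver* for $\Phi$ is a randomized interactive algorithm, with no limit on its computation, that takes input $(n,H,A,\epsilon,\delta)$. In every interaction, it uses polynomially many episodes and outputs a polynomial-size circuit for a policy. On every $\Phi$-decodable block MDP, this policy is $\epsilon$-optimal with probability at least $1-\delta$.

When the states are observed, $\mathrm{poly}(S,A,H,1/\epsilon,1/\delta)$ episodes suffice for this guarantee [KS02, BT02]. We call such an algorithm a *tabular learner*.

### 4.2 Oracles and reductions

With *ordinary access* to a solver, an algorithm may open sessions in which it plays the environment. Each session uses fresh private coins. With *rewinding access*, it may also copy an open session, after which the copies use independent coins.

**Definition 4.2** (Batch problem). A *batch oracle* is a randomized map from strings to strings that uses independent coins on each call. A *batch problem* for $\Phi$ is any set of batch oracles, called its *solutions*.

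- The problem is *sufficient* if, for every solution, some polynomial-time algorithm with access to it is a solver.
- The problem is *necessary* if, for every solver, some polynomial-time algorithm with access to it is a solution. We specify whether this access is ordinary or rewinding.

### 4.3 Computational problems

**Definition 4.3** (Regression). The input is $(\epsilon,\delta)$ and polynomially many i.i.d. pairs $(x,y)\in\mathcal X\times\{0,1\}$. They satisfy $\mathbb E[y\mid x]=f(\phi(x))$ for some $\phi\in\Phi_n$ and some *target* $f:\mathcal S\to[0,1]$. With probability $1-\delta$, the output must be a polynomial-size circuit $\hat f$ with $\mathbb E(\hat f(x)-f(\phi(x)))^2\le\epsilon$.

Regression is necessary under ordinary access [GMR24, Appendix B]. The reduction uses horizon one, actions on a grid in $[0,1]$, and reward $\mathrm{Ber}(1-(a-y)^2)$.

Now fix a block MDP, a logging policy $\pi_0$ and $\gamma\in(0,1)$. A *$g$-log* is a sequence of observations and actions obtained by following $\pi_0$ before step $g$ and playing uniformly from step $g$ on. A state $s$ is *rare* at step $h$ if $d_h^{\pi_0}(s)<\gamma$. The *novelty* $\mathrm{nov}(\pi)$ is the probability that $\pi$ visits a rare state at some step.

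**Definition 4.4** (Offline novelty search). The input is $(\epsilon,\gamma,\delta)$ and $\mathrm{poly}(n,H,A,1/\epsilon,1/\gamma,1/\delta)$ independent $g$-logs for each $g\in[H]$. The output is a circuit, of similarly bounded size, for a policy $\hat\pi$. If $\max_\pi\mathrm{nov}(\pi)\ge\epsilon$, then $\mathrm{nov}(\hat\pi)\ge\alpha$ must hold with probability $1-\delta$. Here $\alpha=1/\mathrm{poly}(n,H,A,1/\epsilon)$ does not depend on $\gamma$.

**Theorem 4.5.** *For every class $\Phi$, the batch problem consisting of regression and offline novelty search is sufficient, and it is necessary under rewinding access. In particular, $\Phi$ has a polynomial-time solver if and only if both problems have polynomial-time algorithms.*

The theorem follows from Lemmas 5.1 and 6.1 and the necessity of regression. For the last sentence, note that an algorithm can be rewound by copying its memory.

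## 5 Reducing RL to offline novelty search

**Lemma 5.1.** *Regression and offline novelty search are together sufficient.*

*Proof.* Let $\epsilon'=\epsilon/(4H^2)$, and let $\alpha$ be the novelty guarantee for accuracy $\epsilon'$. Put $I=SH+1$ and $\gamma=\alpha/(SHI)$. Choose the failure parameters so that all oracle calls succeed with probability $1-\delta$, and assume that they do.

Start with any policy $\pi_1$. In round $i=1,\dots,I$, collect logs from the uniform mixture of $\pi_1,\dots,\pi_i$, and let $\pi_{i+1}$ be the result of novelty search.

Call $(h,s)$ *found* once some policy so far has $d_h^{\pi_j}(s)\ge\alpha/(SH)$. A found pair is not rare in any later round. Whenever the promise of Definition 4.4 holds, $\pi_{i+1}$ finds a new pair. There are only $SH$ pairs, so the promise fails in some round.

Let $\mu_h$ be the law of $s_h$ under the uniform mixture of $\pi_1,\dots,\pi_I$. Every pair that was not rare in the failing round has $\mu_h(s)\ge\gamma/I$. Hence every policy visits a pair with $\mu_h(s)<\gamma/I$ with probability less than $\epsilon'$.

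Now run fitted $Q$-iteration. For $h=H,\dots,1$ and each action $a$, roll in to $\mu_h$, play $a$, and regress a Bernoulli label of mean $(r_h+\max_{a'}\hat Q_{h+1}(x_{h+1},a'))/H$ on $x_h$. Here $\hat Q_{H+1}=0$, and the accuracy is $(\epsilon'\gamma/(IA))^2$. Multiply the result by $H$ and clip it to $[0,H-h+1]$ to obtain $\hat Q_h(\cdot,a)$.

Let $e_h(x,a)$ be the Bellman residual of $\hat Q_h$. Then $|e_h|\le H$ and $\mathbb E_{\mu_h}\max_a|e_h|\le H\epsilon'\gamma/I$. So every policy $\pi$ has $\mathbb E^\pi|e_h(x_h,a_h)|\le2H\epsilon'$. For the greedy policy $\hat\pi$ and an optimal policy $\pi^\star$, telescoping gives
$$J(\pi^\star)-J(\hat\pi)\le\sum_h\big(\mathbb E^{\pi^\star}|e_h|+\mathbb E^{\hat\pi}|e_h|\big)\le4H^2\epsilon'=\epsilon.\qquad\blacksquare$$

## 6 Reducing offline novelty search to RL

This section proves the other direction of Theorem 4.5.

**Lemma 6.1.** *Offline novelty search can be solved in polynomial time with rewinding access to any solver $\mathsf L$.*

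Assume that some policy has novelty at least $\epsilon$. Let $G=\lceil100nSHA/\epsilon\rceil$. There is an integer $c\ge1$, depending only on $\mathsf L$, such that $\mathsf L$ uses at most $N=G^c$ episodes with horizon $H$, $AG$ actions, accuracy $\epsilon/2$ and failure probability $1/3$. Set
$$K=c+2,\quad\Lambda=G^K,\quad T=(N+1)H,\quad Z=\lceil\Lambda/(\gamma\delta)\rceil,\quad\zeta=Z^{-6}.$$
Then $T\le(N+1)(SH+1)\le\Lambda/G$ and $A^K\le\Lambda\le Z$. We will achieve $\alpha=\Lambda^{-3}$, which does not depend on $\gamma$.

### 6.1 Lumps

An *$h$-sample* is a $g$-log with $g$ uniform in $[h]$, together with $g$. Its actions are uniform from step $h$ on. Let $\rho_h$ be the law of $s_h$ in an $h$-sample. Then $\rho_1$ is the initial distribution, and every non-rare state has $\rho_h(s)\ge\gamma/H\ge3/Z$.

A *lumping* is a partition of $\mathcal S$ into *lumps* for each step, with some lumps marked as *listed*. We require that each listed lump has $\rho_h(\ell)\ge1/Z$, and that each non-rare state lies in a listed lump. For $h<H$ and listed $\ell$, define
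$$p_{h,\ell,a}=\sum_s\rho_h(s\mid\ell)\,P_h(\cdot\mid s,a).$$

The *lumped model* has the listed lumps as its states, initial probabilities $\rho_1(\ell)$, and transition probabilities $p_{h,\ell,a}(\ell')$. Mass on unlisted lumps is discarded. Let $D_h(\ell)$ be the largest probability of reaching $\ell$ at step $h$ in this model.

The lumping is *closed* if, for all $h<H$, listed $\ell$ and actions $a$,
$$\sum_{\ell'\text{ listed}}\big|P_h(\ell'\mid s,a)-p_{h,\ell,a}(\ell')\big|\le Z^{-4}/H\quad\text{for all non-rare }s\in\ell,\tag{1}$$
$$\Big\|p_{h,\ell,a}-\sum_{\ell'}p_{h,\ell,a}(\ell')\,\rho_{h+1}(\cdot\mid\ell')\Big\|_1\le Z^{-4}/H.\tag{2}$$

For each listed $(h,\ell)$, let $\pi_{h,\ell}$ be a policy of the following kind. Before step $h$, its action depends only on the step and the current lump, and it reaches $(h,\ell)$ in the lumped model with probability at least $D_h(\ell)-Z^{-4}$. From step $h$ on it plays uniformly. These policies and the uniform policy are the *candidates*.

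In Section 6.2 we assume that the lump of an observation can be computed exactly. Section 6.3 removes this assumption.

### 6.2 The password experiment

Choose passwords $w_1,\dots,w_{H-1}$ independently and uniformly from $[G]$. The block MDP $M'$ has the original emissions and initial distribution, and its actions are pairs $(a,w)$. From a state $s$ in a listed lump $\ell$, the next state has law $P_h(\cdot\mid s,a)$ if $w=w_h$, and law $p_{h,\ell,a}$ otherwise. We call the second kind of transition *resampled*. Unlisted lumps keep the original transitions. The reward is $1$ at rare states and $0$ elsewhere.

Let $\mathsf L^+$ run $\mathsf L$ and then play the output policy for one more episode, so that it takes at most $T$ actions. The *experiment* runs $\mathsf L^+$ on $M'$ with all rewards replaced by zero. It stops with output $1$ as soon as $\mathsf L^+$ has entered $K$ consecutive correct passwords in one episode; we call this a *streak*. It stops with output $0$ if an unlisted lump appears or $\mathsf L^+$ finishes.

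A *checkpoint* $\tau$ is the configuration of a running experiment just after $\mathsf L^+$ has played some $(a,w)$ at a step $h<H$. Let $u_\tau(x')$ be the random output obtained by continuing from $\tau$ with next observation $x'$ and with *all* later transitions resampled. For $s$ in a listed lump $\ell$, define
$$\Delta_\tau(s)=\mathbb E_{s'\sim P_h(\cdot\mid s,a)}\,u_\tau(x')-\mathbb E_{s'\sim p_{h,\ell,a}}\,u_\tau(x'),\qquad x'\sim O_{h+1}(\cdot\mid s').$$
Call $\tau$ *informative* if $\Delta_\tau(s)\ge1/\Lambda$ for some non-rare $s$.

**Lemma 6.2** (Replay). *For any $j$, the experiment up to the $j$-th action can be simulated exactly using at most $Z^3$ samples in expectation. The same holds for one evaluation of $u_\tau$.*

*Proof.* To perform a resampled transition, draw $h$-samples until one has lump $\ell$ and action $a$ at step $h$, and return its next observation. This takes at most $AZ$ draws in expectation. An episode is started from a $1$-sample. This proves the claim for $u_\tau$.

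For the first claim, cut the experiment into segments. A segment begins with an initial observation or a resampled transition, and continues with at most $K-1$ transitions caused by correct passwords.

To simulate a segment, save the state of $\mathsf L^+$ and draw its first transition as above. Then keep feeding $\mathsf L^+$ the observations of the same logged trajectory. Reject if a true transition is required for an action other than the logged one. If the segment ends, or the $j$-th action is reached, after $i$ true transitions, accept with probability $A^{-(K-1-i)}$. On rejection, restore the saved state and try again.

The logged actions are uniform. So each outcome of the segment is produced and accepted with exactly $A^{-(K-1)}$ times its true probability. Hence the simulation is exact. It uses at most $ZA^K\le Z^2$ samples per segment in expectation, and there are at most $T\le Z$ segments. $\blacksquare$

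**Lemma 6.3.** *Suppose the lumping is closed and every candidate has novelty less than $\Lambda^{-2}+Z^{-4}$. For uniform $j\in[T]$, the experiment reaches an informative checkpoint at its $j$-th action with probability at least $1/\Lambda$.*

*Proof.* We first show that streaks are likely, and then apply a hybrid argument.

**The learner visits a rare state.** The optimal value of $M'$ is at least $\epsilon$, since a policy may enter the correct passwords. With probability $2/3$, the output of $\mathsf L$ on $M'$ has value at least $\epsilon/2$, and so visits a rare state with probability at least $\epsilon/(2H)$. Thus $\mathsf L^+$ visits a rare state of $M'$ with probability at least $\epsilon/(3H)\ge5/G$.

**It seldom does so before a streak.** Let $\nu_h(\ell)$ be the probability that uniform play, started from $\rho_h(\cdot\mid\ell)$ at step $h$, later visits a rare state.

Consider a policy that acts on lumps, and let $\bar d_h$ be its visitation probabilities in the lumped model. By (2) and induction on $h$, its true law at step $h$ dominates $\sum_\ell\bar d_h(\ell)\rho_h(\cdot\mid\ell)$, up to a measure of total mass $Z^{-4}$. Hence
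$$\mathrm{nov}(\pi_{h,\ell})\ge D_h(\ell)\nu_h(\ell)-2Z^{-4}.$$

By (1) and backward induction, any episode in $M'$ reaches $(h,\ell)$ without a rare visit with probability at most $D_h(\ell)+Z^{-4}$. A segment that begins there uses at most $K$ actions. It therefore visits a rare state with conditional probability at most $A^K\nu_h(\ell)$. The product of these two bounds is at most
$$A^K(\Lambda^{-2}+4Z^{-4})\le2/\Lambda.$$

The same bound holds for the first segment of an episode, by comparison with the uniform policy. Summing over episodes and starting points, a rare visit precedes every streak with probability at most $(N+1)(SH+1)\cdot2/\Lambda\le2/G$.

So with probability at least $3/G$, a streak occurs before any rare visit. Until the first streak or rare visit, the experiment and the interaction with $M'$ are identical.

**The hybrid argument.** Define hybrid $j$ by changing the experiment in two ways. All transitions caused by actions after the $j$-th are resampled. The output is forced to $0$ if any of the first $j$ actions is played at a rare state. Let $b_j$ be the probability of output $1$.

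We have shown that $b_T\ge3/G$. In hybrid $0$ the observations do not depend on the passwords, so $b_0\le T/G^K\le1/G$.

Let $X_j=\Delta_\tau(s)$ if the $j$-th action of the experiment yields a checkpoint $\tau$ at state $s$, with a correct password and no rare visit so far. Let $X_j=0$ otherwise. Passing from hybrid $j-1$ to hybrid $j$ changes one transition and possibly forces the output to $0$. Hence $b_j-b_{j-1}\le\mathbb EX_j$.

For uniform $j$ this gives $\mathbb EX_j\ge2/(GT)\ge2/\Lambda$. Since $X_j\le1$, we have $X_j\ge1/\Lambda$ with probability at least $1/\Lambda$. $\blacksquare$

### 6.3 Refining the lumps

**Proof of Lemma 6.1.** Recall that $\mathsf L$ lets us solve regression. Every regression below has as its covariate the observation $x_h$ of an $h$-sample, for some $h$. We use accuracy $Z^{-50}$ and failure probability $Z^{-6}$.

For a regression with target $f$ and output $\hat f$, draw $\theta$ uniformly from $[0,\zeta)$. Assign the integer $\lfloor(f(s)+\theta)/\zeta\rfloor$ to each state $s$, and $\lfloor(\hat f(x)+\theta)/\zeta\rfloor$ to each observation $x$. Set $f=0$ on states of mass zero. The *name* of a state or observation at step $h$ is the tuple of its integers from all earlier rounds. Lumps are the sets of states with equal names. The algorithm uses the name of an observation in place of its lump.

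**Algorithm description.** Run $SH+1$ rounds, each with fresh samples.

1. At each step, list the names with empirical frequency at least $2/Z$ among $Z^3$ samples. Estimate each probability of the lumped model to within $\zeta$. Compute the candidates by dynamic programming.
2. Simulate the experiment $Z^2$ times, each up to an independent uniform $j\in[T]$, and save the resulting checkpoints.
3. Run the following regressions, and then update the names.
   - (a) For each $h<H$, action $a$ and listed $\ell'$ at step $h+1$, regress $\mathbf 1[a_h=a,\ x_{h+1}\text{ has name }\ell']$ on $x_h$.
   - (b) For each saved checkpoint $\tau$, with step $h$ and action $a$, regress $\mathbf 1[a_h=a]\,u_\tau(x_{h+1})$ on $x_h$.
   - (c) For each $h<H$, action $a$ and listed $\ell$ at step $h$, regress $\mathbf 1[g\le h,\ a_h=a,\ x_h\text{ has name }\ell]$ on $x_{h+1}$.

Output the uniform mixture of the candidates from all rounds.

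In each regression, the label is independent of the covariate given the covariate's latent state. So each call satisfies Definition 4.3 exactly, even when some names are wrong.

**Names are accurate.** There are at most $Z^4$ regressions. In a successful one, the two integers disagree with probability at most $\mathbb E|\hat f-f|/\zeta\le Z^{-19}$, on average over $\theta$. By Markov's inequality and a union bound, the following holds except with probability $2Z^{-2}$: in every round and at every step $h$, an observation emitted from $\rho_h$ has the wrong name with probability at most $Z^{-12}$.

For $h'\ge h$, the law of an $h$-sample is at most $H$ times that of an $h'$-sample. So an $h$-sample has a wrong name at step $h$ or later with probability at most $H^2Z^{-12}\le Z^{-11}$. This has three consequences.

- By standard concentration, Step 1 produces a valid lumping and valid candidates, except with probability $Z^{-2}$ over all rounds. The planning error is at most $2HS\zeta\le Z^{-4}$.
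- By Lemma 6.2, each simulation and each label agrees with its version for exact names, except with probability $(Z^3+1)Z^{-11}\le\zeta$.
- Before its first rare visit, a policy meets a wrong name with probability at most $HZ\cdot Z^{-12}\le Z^{-4}$. So wrong names change the novelty of a candidate by at most $Z^{-4}$.

In any round where the hypotheses of Lemma 6.3 hold, Step 2 therefore saves an informative checkpoint, except with probability $(1-1/(2Z))^{Z^2}\le e^{-Z/2}$. Assume that none of these failures occurs.

**Some round succeeds.** The partitions only get finer, and they have at most $SH$ lumps in total. So some round leaves all of them unchanged. In that round, each target varies by at most $\zeta$ within each lump.

Let $f^\circ$ be the target that a regression of this round would have with exact names. It is within $\zeta$ of the actual target in $L^1(\rho_h)$. Hence
$$\mathbb E_{s\sim\rho_h}\big|f^\circ(s)-\mathbb E[f^\circ\mid\text{lump of }s]\big|\le3\zeta.\tag{3}$$
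At a non-rare state, the expression inside the absolute value is thus at most $3Z\zeta$ in magnitude. We apply this to the three types of regression.

- For (a), $f^\circ(s)=P_h(\ell'\mid s,a)/A$. So the left side of (1) is at most $3SAZ\zeta\le Z^{-4}/H$.
- For (c), $\rho_{h+1}(s')f^\circ(s')=\frac h{h+1}\frac{\rho_h(\ell)}A\,p_{h,\ell,a}(s')$. By (3) at step $h+1$, the left side of (2) is at most $6AZ\zeta\le Z^{-4}/H$.
- For (b), $|\Delta_\tau(s)|\le3AZ\zeta<1/\Lambda$ at every non-rare $s$.

So the lumping is closed, and no saved checkpoint is informative. The remaining hypothesis of Lemma 6.3 must therefore fail. Hence some candidate, as actually executed, has novelty at least $\Lambda^{-2}$. There are at most $(SH+1)^2\le\Lambda$ candidates, so the output has novelty at least $\Lambda^{-3}$.

**Time complexity.** As long as no failure occurs, the expected time and number of samples are polynomial in $Z$. We stop after $Z$ times this bound. The total failure probability is at most $2/Z\le\delta$. $\blacksquare$

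## 7 Oracle lower bound

This section proves the formal version of Theorem 1.3.

**Theorem 7.1.** *There is a class $\Phi$ for which no batch problem is both sufficient and necessary under ordinary access.*

We define the class and the hard MDP, construct a solver, and then show that recordings extract nothing from it.

### 7.1 The construction

Let $\mathcal S=\{0,\dots,n\}\times[16]$, and call $k$ the *level* of the state $(k,b)$. Define
$$q_k=\tfrac34\,4^{-k}\ \ (k<n),\qquad q_n=4^{-n},\qquad\lambda(k,b)=q_k/16.$$
Let $\mathcal X=\{0,1\}^{5n}$ and $\Phi_n=\{\phi_\kappa:\kappa\in\{0,1\}^n\}$, where all values $\phi_\kappa(x)$ are drawn independently from $\lambda$.

The MDP $M_\kappa$ has horizon $n+1$, action set $[16]$ and initial distribution $\lambda$. State $s$ emits a uniform element of $\phi_\kappa^{-1}(s)$. From $(k,b)$, the agent *climbs* to level $k+1$ if $a=b$ and $k<n$. Otherwise it is *reset* to a level drawn from
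$$\eta_k=(q_k-q_{k-1}/16)/p,\qquad p=1-(1-q_n)/16,\qquad q_{-1}=0.$$
In both cases the new $b$ is uniform. The reward is $1$ at level $n$ and $0$ elsewhere, so the optimal value is at least $1$. Under any fixed action sequence, every $s_h$ has law $\lambda$.

For a parameter $\Gamma$ chosen below, call a state *low* if $2^k<\Gamma^2$, and *high* otherwise. For a distribution $w$ on $[16]$, define the potential
$$V_w(k,b)=\min(2^k,\Gamma^2)\,(1+4w(b)).$$
We write $V_a$ when $w$ is the point mass at $a$. Note that $\mathbb E_\lambda V_w\le\frac32\cdot\frac54=\frac{15}8$.

**Lemma 7.2.** *Fix the actions, two steps $i\ne j$, a distribution $w$ and a low state $s$. Then*
$$\mathbb E[V_w(s_j)\mid s_i=s]\le2+V_{a_i}(s).$$
*If $j<i$, this also holds with any action in place of $a_i$.*

*Proof.* Unrolling the definition of $\eta$ gives $q_k=p\sum_{t=0}^k16^{-t}\eta_{k-t}$. Condition on the last reset between steps $i$ and $i+d$, if there is one. This gives
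$$\Pr[s_{i+d}=(k',b')\mid s_i=(k,b)]\le\lambda(k',b')/p+16^{-d}\,\mathbf 1[b=a_i,\ k'=k+d].$$
By Bayes' rule and $q_{k-d}/q_k\le4^d$,
$$\Pr[s_{i-d}=(k',b')\mid s_i=(k,b)]\le\lambda(k',b')/p+4^{-d}\,\mathbf 1[b'=a_{i-d},\ k'=k-d].$$
In both cases the first term contributes at most $2$ to the expectation, since $p\ge15/16$. Going forward, the second term contributes at most $20\cdot8^{-d}2^k\mathbf 1[b=a_i]\le V_{a_i}(s)$. Going backward, it contributes at most $5\cdot8^{-d}2^k\le2^k$. $\blacksquare$

### 7.2 The auditing solver

On input $(n,H,A,\epsilon,\delta)$, set $\Gamma=\lceil CnHA/(\epsilon\delta)\rceil$ for a large absolute constant $C$, and set $m=\Gamma^{50}$. Pad each episode with dummy observations $x_0=x_{H+1}=\bot$. At step $0$, the action is internal and has no effect, and the reward is zero.

The solver keeps a set $W$ of memorized observations, initially $\{\bot\}$. The *view* $v(x)$ is $x$ if $x\in W$, and a symbol $*$ otherwise.

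**Phase 1: exploring without decoding.** An *attempt* holds $W$ fixed and starts with an empty list $B_{h,v}$ for each $0\le h\le H$ and each view $v$. The pair $(h,v)$ is *known*, and its list is *full*, once the list has $m$ transitions $(x,a,r,x')$.

Before each episode, the solver computes optimistic values as in R-max [BT02]. Set $U_{H+1}=0$, and set $U_h(v)=H+1-h$ at unknown pairs. At a known pair, let $U_h(v,a)$ be the average of $r+U_{h+1}(v(x'))$ over the transitions in $B_{h,v}$ with action $a$, or $0$ if there are none. Let $U_h(v)=\max_aU_h(v,a)$.

At known pairs the solver plays greedily. At unknown pairs it plays a fresh uniform action and records the transition. The attempt ends after $\Gamma^2$ consecutive episodes that meet no unknown pair. Let $\hat\pi$ be the policy played in those episodes.

Call $x\notin W$ *crowded* if it appears in more than $\Gamma^{-30}m$ transitions of some full list. If there is a crowded observation, the solver adds one to $W$ and starts a new attempt, up to $\Gamma^{33}$ attempts in all.

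The *record* consists of $H,A,\Gamma,W$ and the full lists of the last attempt. It is *admissible* if:

- no observation is crowded;
- in each full list, each action appears at least $m/(2A)$ times; and
- in each full list, at most $\Gamma^{-13}m$ transitions have $x=x'\notin W$.

If the record is not admissible, the solver outputs a fixed policy.

**Phase 2: the audit.** For a decoder $\phi$, the *refined state* $z(x)$ is $x$ if $x\in W$, and $\phi(x)$ otherwise. Put $V_w(z)=0$ for $z\in W$.

A *cell* is a triple $(h,z,a)$ in which $z$ is a memorized observation or a low state, and the corresponding view is known at step $h$. Its transitions are those in that full list with $z(x)=z$ and action $a$. The decoder *passes* if there are distributions $w_0,\dots,w_{H+1}$ on $[16]$ such that every cell satisfies:

- **(A1)** it has at least $\Gamma^{-5}m$ transitions;
- **(A2)** its average of $r+U_{h+1}(v(x'))$ is within $1/\Gamma$ of $U_h(v,a)$, where $v$ is its view;
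- **(A3)** its average of $V_{w_{h+1}}(z(x'))$ is at most $V_{w_h}(z)+4$.

The important point is that $w_h$ may not depend on the action. A key is *flagged* if its decoder does not pass.

For each flagged key $\kappa$, the solver runs a tabular learner on the states $\phi_\kappa(x)$, with accuracy $\epsilon/2$, failure probability $\delta/3$ and a fixed episode budget. It evaluates each resulting policy, and also $\hat\pi$, on $\Gamma^4$ episodes, and outputs the best.

**Lemma 7.3.** *For every choice of $\Phi_n$ and every $\Phi$-decodable block MDP, the output is $\epsilon$-optimal with probability at least $1-\delta$.*

*Proof.* Refined states below use the true decoder. Given the history, the law of $(r_h,z_{h+1})$ depends only on $(h,z_h,a_h)$. Call an event *likely* if it fails with probability at most $\mathrm{poly}(\Gamma)e^{-\Gamma}$.

**The record is likely admissible.** Fix an attempt, and condition on all its refined states, actions and rewards. The observations outside $W$ are then independent. One emitted at $(h,s)$ has law $O_h(\cdot\mid s)$ conditioned on $\mathcal X\setminus W$. Call $x$ *$t$-heavy* if it has probability at least $t$ under one of the laws that occur. There are at most $\Gamma/t$ such observations.

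Let $\mu_x$ be the expected number of appearances of $x$ in a given full list, and put $t_0=\Gamma^{-30}m$. If $x$ is not $\Gamma^{-31}$-heavy, then $\mu_x\le2t_0/\Gamma$. By the Chernoff bound, it is crowded in that list with probability at most $(e\mu_x/t_0)^{t_0}\le\mu_x2^{-t_0}$. Since $\sum_x\mu_x\le2m$, it is likely that every crowded observation is $\Gamma^{-31}$-heavy.

Memorizing such an observation multiplies $O_h(\mathcal X\setminus W\mid s)$ by at most $1-\Gamma^{-31}$, for some pair $(h,s)$ that emitted outside $W$. Once this mass is below $e^{-\Gamma}$, the pair likely never emits outside $W$ again. So there are at most $H|\mathcal S|(\Gamma^{32}+1)<\Gamma^{33}-1$ restarts, and the last attempt has no crowded observation.

In a full list of that attempt, the $\Gamma^{-14}$-heavy observations appear in at most $\Gamma^{-15}m$ transitions. Each transition independently repeats some other unmemorized observation with probability at most $\Gamma^{-14}$. Chernoff bounds now give the last condition of admissibility, and also the condition on actions.

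**If the true decoder passes, then $\hat\pi$ is good.** Two further events are likely. First, $\hat\pi$ meets an unknown pair with probability at most $1/\Gamma$, by the stopping rule. Second, in every cell with at least $\Gamma^{45}$ transitions, the empirical law of $(r,z(x'))$ is within $\Gamma^{-3}$ of the truth in $\ell_1$. This holds because the successive outcomes recorded at $(h,z,a)$ are i.i.d. and take at most $\Gamma^{34}$ values.

Together with (A1)–(A3), the second event gives, for every cell,
$$\big|\mathbb E[r_h+U_{h+1}(v_{h+1})\mid z,a]-U_h(v,a)\big|\le2/\Gamma,\qquad\mathbb E[V_{w_{h+1}}(z_{h+1})\mid z,a]\le V_{w_h}(z)+5.$$

Let $\sigma$ be the first step at which the view is unknown or the refined state is high, or $H+1$ if there is none. Under any policy, the second inequality gives $\mathbb EV_{w_\sigma}(z_\sigma)\le5(H+1)$. The potential of a high state is at least $\Gamma^2$, so $z_\sigma$ is high with probability at most $1/\Gamma$.

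Now telescope the first inequality up to $\sigma$. The quantity $\mathbb E[\sum_{h<\sigma}r_h+U_\sigma(v_\sigma)]$ is at most $U_0(\bot)+2(H+1)/\Gamma$ under any policy. It is at least $U_0(\bot)-2(H+1)/\Gamma$ under $\hat\pi$. Unless $z_\sigma$ is high, $U_\sigma(v_\sigma)$ bounds all remaining reward. Under $\hat\pi$, it is nonzero with probability at most $2/\Gamma$. Hence
$$\max_\pi J(\pi)-J(\hat\pi)\le7(H+1)/\Gamma\le\epsilon/2.$$

**Conclusion.** If instead the true key is flagged, the tabular learner supplies an $\epsilon/2$-optimal policy with probability $1-\delta/3$. It is likely that all evaluations are accurate to $\epsilon/4$. For large $C$, the total failure probability is at most $\delta$. $\blacksquare$

### 7.3 Recordings pass the audit

Let $c:\mathcal X\to[16]$. Call a record *$c$-balanced* if each full list $B_{h,*}$ has a distribution $w_h$ with the following property. For every action $a$, the empirical law of $c(x)$ over the transitions with action $a$ is within $\Gamma^{-3}$ of $w_h$ in each coordinate.

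**Lemma 7.4.** *Fix an admissible, $c$-balanced record. Let $\phi$ be random, and suppose that its values on the observations of the record satisfy the following conditions.*

1. *They split into independent blocks of size at most $n+1$, and each value has law $\lambda$.*
2. *For all $x\ne x'$, all $w$ and all low $s$, $\ \mathbb E[V_w(\phi(x'))\mid\phi(x)=s]\le2+V_{c(x)}(s)$.*

*Then $\phi$ passes with probability at least $1-e^{-\Gamma}$.*

*Proof.* Use the distributions $w_h$ given by balancedness, and choose the remaining ones arbitrarily. Fix a cell $(h,z,a)$ with view $v$. Over the $m_a\ge m/(2A)$ transitions in $B_{h,v}$ with action $a$, define
$$\mathsf N=\sum\mathbf 1[z(x)=z],\qquad\mathsf Y=\sum\mathbf 1[z(x)=z]\,V_{w_{h+1}}(z(x')),$$
$$\mathsf D=\sum\mathbf 1[z(x)=z]\,\big(r+U_{h+1}(v(x'))-U_h(v,a)\big).$$

Each summand has range at most $\Gamma^3$ and depends on at most two blocks. No observation is crowded, so each block affects at most $\Gamma^{-29}m$ summands. The squared bounded differences therefore sum to at most $2\Gamma^{-23}m^2$. By McDiarmid's inequality, each sum is within $\Gamma^{-10}m$ of its mean, except with probability $2e^{-\Gamma^3}$. A union bound makes this true for all cells, except with probability $e^{-\Gamma}$.

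If $z\in W$, then $\mathsf N=m_a$, $\mathsf D=0$ and $\mathbb E\mathsf Y\le2m_a$. So (A1)–(A3) hold.

Suppose that $z$ is a low state. Then $\lambda(z)\ge\Gamma^{-4}/22$, so $\mathbb E\mathsf N=\lambda(z)m_a\ge2\Gamma^{-5}m$. This gives (A1). The values $U$ do not depend on $\phi$, so $\mathbb E\mathsf D=0$ by the definition of $U_h(v,a)$. This gives (A2).

For (A3), apply condition 2 to the transitions with $x'\ne x$, and use balancedness. The transitions with $x'=x$ contribute at most $\Gamma^{-10}m$. Thus
$$\mathbb E\mathsf Y\le\mathbb E\mathsf N\cdot(V_{w_h}(z)+3)+\Gamma^{-10}m.$$
It follows that $\mathsf Y\le\mathsf N(V_{w_h}(z)+3)+\Gamma^{-7}m\le\mathsf N(V_{w_h}(z)+4)$. $\blacksquare$

Call $\Phi_n$ *good* if every admissible record flags fewer than $\Gamma^{90}$ keys, where $\Gamma$ is the parameter of that record.

**Lemma 7.5.** *The class $\Phi_n$ is good with probability at least $1-2^{-n}$. Almost surely, the auditing solver is a solver for $\Phi$.*

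*Proof.* Every record is balanced for a constant $c$. So by Lemma 7.4, a fixed admissible record flags each key independently with probability at most $e^{-\Gamma}$. There are at most $2^{\Gamma^{90}}$ records with parameter $\Gamma$. One of them flags $\Gamma^{90}$ keys with probability at most $(2\cdot2^ne^{-\Gamma})^{\Gamma^{90}}$. Summing over $\Gamma\ge Cn$ proves the first claim.

By Borel–Cantelli, almost surely all but finitely many $\Phi_n$ are good. The number of episodes is then polynomial, and Lemma 7.3 gives correctness. $\blacksquare$

### 7.4 Ruling out ordinary reductions

Consider an agent that interacts with $M_\kappa$, queries $\mathsf{Eval}$, and has ordinary access to the auditing solver. Call it a *recording agent* if it never interacts with $M_\kappa$ while a session is open. We let the agent play its output policy for one final episode. Its *cost* is the total number of bits it exchanges with the environment and the two oracles.

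**Lemma 7.6.** *Let $\Phi_n$ be random and let $\kappa$ be uniform. A recording agent of cost at most $T=2^{n/5}$ reaches level $n$ with probability $O(2^{-2n/5})$.*

*Proof.* Oracles for indices other than $n$ are independent of $\Phi_n$, so we regard them as part of the agent. Write $\phi^\star=\phi_\kappa$. We compare the real interaction with two games.

**Game 1.** The environment emits according to $\phi^\star$, but always reports reward zero. The solver and $\mathsf{Eval}$ use a class $\Phi^\circ$, in which $\phi_\kappa$ is replaced by an independent copy. Call a run *bad* if one of the following occurs.

- (i) The key $\kappa$ is queried to $\mathsf{Eval}$ or is flagged in some session.
- (ii) The environment reaches level $n$.
- (iii) The decoder $\phi^\star$ does not pass on the admissible record of some session.

A run that is not bad coincides with the real interaction. So it suffices to bound the probability of a bad run.

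**Game 2.** This is Game 1, except that each emission is a fresh uniform string. At the end, if the emitted strings are distinct, we define $\phi^\star$ on each of them to be the latent state that emitted it. Its other values are drawn independently from $\lambda$.

Consider an outcome with distinct emissions from latent states $s^1,\dots,s^t$. Its probability in Game 2, divided by its probability in Game 1, is
$$\prod_{i=1}^t\frac{|(\phi^\star)^{-1}(s^i)|}{|\mathcal X|\,\lambda(s^i)}.$$
We have $|\mathcal X|\lambda(s)\ge2^{3n}/22$ for all $s$. So in Game 1, except with probability $O(T^22^{-3n})$, the emissions are distinct and each factor is at least $1-2^{-n}$. The product is then at least $1/2$. It therefore suffices to bound the probability of a bad run in Game 2.

In Game 2, the entire transcript is independent of $\kappa$. Given the transcript, the latent trajectories are independent runs with fixed action sequences. Except with probability $O(T^22^{-5n})$, each emission differs from every string that appeared before it. Assume that this holds.

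**Events (i) and (ii).** A session that produces a record has played at least $m=\Gamma^{50}$ episodes, so $\Gamma^{90}\le T^2$. If $\Phi^\circ$ is good, at most $T+T^3$ keys are queried or flagged. So (i) has probability $O(T^32^{-n})$. Event (ii) has probability at most $T4^{-n}$.

**Event (iii).** When a session opens, let $c(x)$ be the action that the agent played on $x$ in the environment. Set $c(x)=1$ if there is no such action. The function $c$ is fixed before the solver tosses any coins in this session.

The solver chooses each recorded action uniformly after receiving the observation. So along any list, the sums of
$$\mathbf 1[c(x)=b]\,\big(\mathbf 1[\text{the action is }a]-1/A\big)$$
form a martingale. By Azuma's inequality, all these sums are at most $\Gamma^{-10}m$ in magnitude, except with probability $e^{-\Gamma}$. In that case the record is $c$-balanced, with $w_h$ the empirical law of $c(x)$ over $B_{h,*}$.

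Now condition on the transcript. Since the agent is a recording agent, every emitted string in the record was emitted before the session opened. Group these strings into blocks by episode, and make all other strings singletons. Condition 1 of Lemma 7.4 then holds.

Condition 2 holds within a block by Lemma 7.2. If the agent had not yet acted on $x$, the rest of its block precedes $x$, so the last sentence of that lemma applies. Across blocks, condition 2 holds because $\mathbb E_\lambda V_w\le2$.

Hence (iii) has probability at most $2Te^{-Cn}$. The sum of all these bounds is $O(2^{-2n/5})$. $\blacksquare$

**Proof of Theorem 7.1.** Fix a polynomial-time recording agent, and run it with $\epsilon=1/2$ and $\delta=1/3$. By Lemma 7.6, its output has expected value $O(n2^{-2n/5})$ on $M_\kappa$, averaged over $\Phi$ and $\kappa$. A solver's output has expected value at least $1/3$ for every $\kappa$. Applying Markov's inequality and letting $n\to\infty$, the agent is a solver for $\Phi$ with probability zero.

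There are countably many polynomial-time agents. Together with Lemma 7.5, this lets us fix a class $\Phi$ for which the auditing solver is a solver, and no polynomial-time recording agent is.

Suppose that some batch problem is both sufficient and necessary under ordinary access. By necessity, a polynomial-time algorithm with access to the auditing solver is a solution. By sufficiency, a polynomial-time algorithm with access to that solution is a solver. Compose the two. Every session opens and closes within one call to the batch oracle, and the environment is not used during that call. So the composition is a polynomial-time recording agent and a solver, which is a contradiction. $\blacksquare$

**Remark 7.7.** The regularity condition of [RF25] asks for two special states that are fully observed. If we add these to our class and place their observations in $W$ from the start, the proof is unchanged. So the contrast with reward-free RL holds for regular classes as well.
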